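# Optimal High-Probability Regret Bounds for the $K$-Armed Dueling Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret bounds for the $K$-armed dueling bandit problem that hold with probability $1-\delta$ at all times $t$, for an algorithm that is given neither $\delta$ nor a horizon. Assuming only a Condorcet winner, with gaps $\Delta_i$, we give an algorithm with one parameter $\alpha>0$ whose regret is at most $(4/\delta)^{1/\alpha}+O\big((\alpha+1)\sum_i \ln t/\Delta_i\big)$. The additive term depends on neither $K$ nor the gaps. The same algorithm attains the smallest possible coefficient of $\ln t$ and, subject to that, the smallest possible power of $1/\delta$. We determine both exactly. We also show that the optimal coefficient requires an additive term of order $K^2$, which the algorithm matches up to logarithmic factors.

## 1 Introduction

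In this paper, we introduce and analyze Relative Betting (RB), an algorithm for the *$K$-armed dueling bandit problem* (Yue et al., 2012), in which a learner repeatedly picks two arms and observes only which of them wins.

Our starting point is the main theorem of Zoghi et al. (2013) on the Relative Upper Confidence Bound algorithm (RUCB). It bounds the cumulative regret $R_t$ in the form

$$P\big(\forall t,\; R_t\le C(\delta)+D\ln t\big)\ge 1-\delta\qquad\text{for every }\delta\in(0,1). \tag{1}$$

Such a statement controls the whole trajectory of a single algorithm at every confidence level. For RUCB, $C(\delta)$ is a power of $K^2/\delta$, and $D$ is a sum over all pairs of arms. Later work has settled the *expected* regret, both asymptotically (Komiyama et al., 2015) and, in terms of the winner's gaps, in finite time (Saha & Gaillard, 2022). Those results do not determine which pairs $(C,D)$ are possible in (1). For example, Markov's inequality multiplies $\ln t$ by $1/\delta$.

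Our contributions are the following.

- **A bound with no problem-dependent additive term.** RB satisfies (1) with $C(\delta)=(4/\delta)^{1/\alpha}$ and $D=O\big((\alpha+1)\sum_i1/\Delta_i\big)$ (Theorem 4(a)).
- **The exact coefficient and exponent.** Up to explicit lower-order terms, RB also satisfies (1) with $D=\alpha D^*$ and $C(\delta)=(4/\delta)^{1/(\alpha\gamma)}$ (Theorem 4(b)). Here $D^*$ is the constant of Komiyama et al., and $2^{-\gamma}$ is the largest probability with which the best arm loses to another arm. The coefficient cannot be improved, and given the coefficient, neither can the exponent (Theorem 7).
- **The price of the exact coefficient.** A bound with $D=O(D^*)$ must have an additive term of order $K^2$, even for constant gaps. RB matches this up to logarithmic factors (Theorem 8).

## 2 Problem Setting

There are $K\ge2$ arms and an unknown *preference matrix* $\mathbf P=[p_{ij}]$ with $p_{ji}=1-p_{ij}$. At each time-step the learner compares two arms $i$ and $j$, possibly equal, and $i$ wins with probability $p_{ij}$, independently of the past. We assume that there is a *Condorcet winner*, labeled $1$, so that $\Delta_i:=p_{1i}-\frac12>0$ for all $i>1$. Ties and cycles among the other arms are allowed. Comparing $i$ with $j$ incurs regret $(\Delta_i+\Delta_j)/2\le\frac12$, where $\Delta_1=0$. The total regret of the first $t$ steps is $R_t$.

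Let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence and let $d(p):=\mathrm{kl}(p,\frac12)$. Then $2(p-\frac12)^2\le d(p)\le4(p-\frac12)^2$. Define

$$\Delta_{\min}:=\min_{i>1}\Delta_i,\qquad H:=\sum_{i>1}\frac1{\Delta_i},\qquad \gamma:=\log_2\frac1{\frac12-\Delta_{\min}}\in(1,\infty].$$

For $i>1$ and every $j$ with $p_{ji}>\frac12$, define

$$D_{ij}:=\frac{\Delta_i+\Delta_j}{2d(p_{ji})},\qquad D_i:=\min_{j:\,p_{ji}>1/2}D_{ij},\qquad D^*:=\sum_{i>1}D_i .$$

Thus $D_{ij}$ is the regret paid per unit of evidence against $i$ when $j$ is its opponent. We have $K\le H$ and $D^*\le H/4$. If the arms other than $1$ all tie with each other, then $D^*\ge H/8$, but in general $D^*/H$ can be arbitrarily small.

All algorithms considered in our results are *horizonless* and are not told $\delta$. The symbol $\kappa$ denotes a universal constant and $\kappa_\alpha$ a constant depending only on $\alpha$. Their values may change from line to line.

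## 3 Related Work

**High-probability bounds.** Write the exploration parameter of RUCB as $(\alpha+1)/2$. Theorem 2 of Zoghi et al. (2013) is then (1) with

$$C(\delta)=\Big(\frac{(2\alpha+1)K^2}{\alpha\delta}\Big)^{1/\alpha}\max_i\Delta_i,\qquad D=(\alpha+1)\sum_{i>j}\frac{\Delta_i+\Delta_j}{\min\{\Delta_i^2,\Delta_j^2\}},$$

where for $j=1$ the minimum is to be read as $\Delta_i^2$. The conference version (Zoghi et al., 2014) makes $D$ linear in $K$, but keeps a quadratic additive term. MergeRUCB (Zoghi et al., 2015) is linear in $K$, but restricts ties and depends on an inverse squared minimum gap. Agarwal et al. (2021) obtain $O\big(H\ln t+K^2\sum_i\Delta_i^{-2}\ln(K/\Delta_i)\big)$. The high-probability bound of Saha & Gaillard (2022) is $O\big(\sum_i i\ln(Kt/\delta)/\Delta_i\big)$, with $\delta$ as an input. We know of no earlier high-probability bound of order $H\ln t$ without a $K^2$ term, even when $\delta$ is known.

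**Expected regret.** Komiyama et al. (2015) prove that consistent algorithms have expected regret at least $(D^*-o(1))\ln t$. Their algorithm RMED2FH attains this for a known horizon, with an additive term $O(K^{2+\epsilon})$; see also Komiyama et al. (2016). Saha & Gaillard (2022) obtain $O(\min\{H\ln t,\sqrt{Kt}\})$ by running Tsallis-INF (Audibert & Bubeck, 2009; Zimmert & Seldin, 2021) against itself. Wang & Ding (2026) repeat an identification routine on a doubly exponential schedule, as we do, and their bound depends on the smallest gap between any two arms. Integrating Theorem 4 gives both $O(H\ln t)$ and $(D^*+o(1))\ln t$ for a single algorithm.

**Identification.** Maiti et al. (2024) and Saad et al. (2026) find the Condorcet winner by repeatedly discarding a constant fraction of the arms. They bound the number of comparisons rather than the regret. Saad et al. also prove lower bounds on the cost of locating strong opponents, and Theorem 8 shows a related effect for regret.

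**Regret tails.** For ordinary bandits, polynomial regret tails were studied by Audibert et al. (2009), and Fan & Glynn (2021) found their exact exponents. The formula for $\gamma$ is the Bernoulli exponent of Fan & Glynn with comparison value $\frac12$. The proof of Theorem 7 adapts their change of measure, together with those of Lai & Robbins (1985) and Komiyama et al. (2015).

**Borrowed ideas.** Guessing a cheap certificate and then checking it is due to Karnin (2016), and RMED2 uses a similar device. Testing by betting goes back to Ville (1939); see Waudby-Smith & Ramdas (2024). Our tournament combines the wins-minus-losses scores of Chen & Frazier (2017) with the weights and normalization of Tsallis-INF. The main new step is the analysis of this tournament, which shows that it halves the set of arms at a regret governed by the winner's gaps alone.

## 4 Method

RB has two components. The first is a tournament with an integer confidence parameter $L\ge1$.

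> **Algorithm 1: Tournament($L$)**
>
> Set $S\leftarrow\{1,\dots,K\}$. While $|S|>1$, run a *phase*. Once $|S|=1$, keep comparing the remaining arm with itself.
>
> A phase sets $k\leftarrow|S|$ and runs *epochs* $\ell=0,1,2,\dots$. It ends as soon as $|S|\le k/2$.
>
> Epoch $\ell$ sets $m\leftarrow50L2^\ell$, gives each $i\in S$ the *stake* $z_i\leftarrow m$, and repeats the following $kL4^\ell$ times:
>
> 1. Draw two arms independently from $S$, with probabilities proportional to $z_i^2$, and compare them.
> 2. If they differ, move one unit of stake from the loser to the winner.
> 3. If $\sum_{i\in S}z_i^2>2km^2$, replace every $z_i$ by $z_i/(1+\lambda z_i)$, where $\lambda>0$ makes this sum equal to $2km^2$.
> 4. Remove from $S$ every arm with $z_i<m/2$.

The set $S$ never becomes empty. If Line 3 is applied, some stake exceeds $m$ afterwards, and otherwise only the loser can be removed.

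The tournament works because the expected gain of arm 1 is proportional to the regret being incurred. This limits the regret of an epoch to $O(km)$. Every surviving arm is drawn with probability at least $1/(8k)$, so an epoch can run to its end only if half of the arms have small gaps on average.

The second component looks for a cheap opponent for each arm and bets on that opponent. Let $a:=\lceil\alpha+1\rceil$ and $T_0:=0$. For $s\ge1$ define

$$T_s:=2^{2^s},\qquad L_s:=3a2^s,\qquad w_s:=(L_s/K)^{1/4},\qquad \varepsilon_s:=1/w_s .$$

*Stage* $s$ consists of the times $T_{s-1}<t\le T_s$. It is *surveyed* if $w_s\ge10a\ln L_s$. We omit the subscript $s$ when the stage is clear.

> **Algorithm 2: Relative Betting($\alpha$)**
>
> Set the *wealth* $W_i\leftarrow0$ for all $i$. In each stage $s$, do the following until the stage ends.
>
> 1. Set $W_i\leftarrow\max\{W_i,2^{-s}\}$ for all $i$. If the stage is not surveyed, go to Line 5.
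> 2. *Survey.* Compare each pair of distinct arms $\lceil w^3\rceil$ times, obtaining frequencies $\hat p_{ij}$. An arm $c$ is the *champion* if $\hat p_{ci}\ge\frac12+3\varepsilon$ for all $i\ne c$. If there is no champion, go to Line 5.
> 3. *Plan.* Let $u_c:=0$, let $u_i:=\hat p_{ci}-\frac12+\varepsilon$ for $i\ne c$, and let $q_{ji}:=\hat p_{ji}-\varepsilon$. For each $i\ne c$, choose $j_i$ to minimize $\frac{u_i+u_j}{2d(q_{ji})}$ over $j\neq i$ with $q_{ji}>\frac12$. Put $q_i:=q_{j_ii}$ and $n_i:=\lfloor2L/d(q_i)\rfloor$.
> 4. *Bet.* At each time $t$, if $W_i\ge t^\alpha$ for all $i\ne c$, compare $c$ with itself. Otherwise take the first $i\ne c$ with $W_i<t^\alpha$.
>    - If $i$ has been tested $n_i$ times in this stage, go to Line 5.
>    - Otherwise *test* $i$ by comparing it with $j_i$. Multiply $W_i$ by $2q_i$ if $j_i$ wins, and by $2(1-q_i)$ if $i$ wins.
> 5. Run a fresh copy of Tournament($L_s$) for the rest of the stage.

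We record some deterministic facts about a surveyed stage. First, $w\ge20\ln12>40$. Second, $j=c$ is admissible in Line 3 and all $u_j$ are nonnegative, so $d(q_i)\ge d(q_{ci})\ge8\varepsilon^2$. The survey uses at most $K^2w^3=\varepsilon KL$ comparisons, and therefore

$$\text{the survey and the tests together use at most }\tfrac12K^2w^6\le\tfrac12L^2\text{ comparisons.} \tag{2}$$

Third, $L\ge(10a)^4$ forces $2^s\ge3a$ and $s\ge15$. Hence

$$L_s^3\le2^{6s}\le T_{s-1}. \tag{3}$$

In particular, the survey always finishes within its stage.

## 5 Theoretical Results

We begin with three lemmas, which are proved in the Appendix. They yield the high-probability bound of Theorem 4 and then the expected regret bound of Theorem 5. The lower bounds follow.

Throughout, $g$ is any finite number in $[1,\gamma]$, so that $p_{j1}\le2^{-g}$ for all $j>1$. The algorithm does not depend on $g$.

**Lemma 1.** *Run Tournament($L$) for at most $T$ steps, and let $y\ge1$.*

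*(i) Arm 1 is removed with probability at most $Te^{-gL/3}$.*

*(ii) Outside an event of probability at most $Te^{-yL}$, either arm 1 is removed or, for every $n\le T$, the regret of the first $n$ steps is at most $\kappa y^2\min\{LH,\sqrt{KLn}\}$.*

**Lemma 2.** *For every $b>0$, the probability that $W_1\ge b$ at some time is at most $b^{-g}$.*

Neither lemma needs a union bound over arms. This is what keeps $K$ out of $C(\delta)$.

Call a surveyed stage *accurate* if both of the following hold.

- (A1) $|\hat p_{ij}-p_{ij}|\le\varepsilon$ for all $i\neq j$.
- (A2) For all $i$ and $n$, if $i$ is tested at least $n$ times in the stage, then its first $n$ tests increase $\ln W_i$ by at least $(1-9\varepsilon)n\,d(q_i)-\varepsilon L$.

**Lemma 3.** *A surveyed stage is accurate with probability at least $1-K^2e^{-2w}$. In an accurate stage:*

*(i) The tests incur regret at most $2LH$.*

*(ii) If $\varepsilon\le\Delta_{\min}/200$, then arm 1 is the champion and Line 5 is never reached. Moreover, up to any time in the stage, the tests of arm $i$ incur regret at most*

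$$D_i\Big(V_i+\frac{\kappa K^{1/5}L^{4/5}}{\Delta_{\min}}\Big),$$

*where $V_i$ is the net increase of $\ln W_i$ caused by those tests.*

We can now state the main result.

**Theorem 4.** *Let $\alpha>0$ and $\delta\in(0,1)$, and define $C(\delta):=(4/\delta)^{1/(\alpha g)}$. With probability at least $1-\delta$, Algorithm 2 satisfies both of the following for all $t\ge1$.*

*(a) If $g\le3$, then*

$$R_t\le C(\delta)+\kappa\min\Big\{(\alpha+1)H\ln t,\ \sqrt{(\alpha+1)Kt\ln t}\Big\}.$$

*(b) Without this restriction on $g$,*

$$R_t\le C(\delta)+\alpha D^*\ln t+\kappa_\alpha\bigg[\frac{HK^{1/5}(\ln t)^{4/5}}{\Delta_{\min}}+KH\Big(\ln\frac K\delta+\frac1{\Delta_{\min}}\Big)^6\bigg].$$

The choice $g=1$ is always allowed and makes $C(\delta)$ independent of the problem. The choice $g=\gamma$, when $\gamma$ is finite, gives the optimal exponent.

*Proof.* Write $\tau:=C(\delta)$, $x:=\ln(4/\delta)$ and $y_s:=1+x/L_s$. Each of the following four events fails with probability at most $\delta/4$.

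**I.** *At all times, $W_1<\tau^\alpha$.* This is Lemma 2.

**II.** *Arm 1 is not removed in any stage with $T_s>\tau$.* Since $ga\ge g\alpha+1$, Lemma 1(i) bounds the failure probability by

$$\sum_{s:\,T_s>\tau}T_se^{-ga2^s}\le\tau^{-g\alpha}\sum_{s\ge1}(2/e)^{2^s}\le\frac\delta4 .$$

**III.** *In no stage $s$ does the exceptional event of Lemma 1(ii) occur with $y=y_s$.* The failure probability is at most $e^{-x}\sum_sT_se^{-L_s}\le\delta/4$.

**IV.** *Every surveyed stage with $w_s\ge x$ is accurate.* In such a stage $K\le L_s$ and $e^{-w_s}\le L_s^{-20}$. Lemma 3 therefore bounds the failure probability by $e^{-x}\sum_sL_s^{-18}\le\delta/4$.

Assume that all four events hold. The steps up to time $\tau$ cost at most $\tau/2$, which settles $t=1$. For $t\ge2$, the numbers $L_s$ of the stages begun by time $t$ form a doubling sequence bounded by $6a\log_2t$.

After time $\tau$, the self-comparisons in Line 4 cost nothing. Indeed, if $c\ne1$ they would require $W_1\ge t^\alpha>\tau^\alpha$, contrary to I. Tournament steps after time $\tau$ belong to stages with $T_s>\tau$. By II and III, the tournament of such a stage costs at most

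$$\kappa y_s^2\min\{L_sH,\sqrt{KL_st}\} \tag{4}$$

up to time $t$. All remaining steps are survey comparisons or tests.

*Part (a).* If $T_s>\tau$, then $x=\alpha g\ln\tau\le3\alpha2^s\le L_s$, so $y_s\le2$ in (4).

In a surveyed stage with $w_s\ge x$, the survey and the tests cost at most $\varepsilon_sKL_s+2L_sH\le3L_sH$, by IV and Lemma 3(i). By (2) and (3), they also cost at most $L_s^2\le\sqrt{L_st}$.

A surveyed stage with $w_s<x$ has $L_s^2\le e^{w_s/(5a)}\le e^{x/(5a)}\le\tau$. By (2), all such stages together contain at most $2\tau/3$ survey comparisons and tests, which cost at most $\tau/3$. Summing the other contributions over the doubling sequence $L_s$ proves (a).

*Part (b).* Let $\bar w:=\kappa_\alpha(x+\ln K+1/\Delta_{\min})$. Call a stage *late* if $w_s\ge\bar w$, and *early* otherwise. Because $\ln L_s=\ln K+4\ln w_s$, we can choose $\kappa_\alpha$ so that every late stage is surveyed and has $w_s\ge x$ and $\varepsilon_s\le\Delta_{\min}/200$.

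Early stages have $L_s<K\bar w^4$. By (2) and (4), the part of their regret incurred after time $\tau$ is at most

$$\sum_{s\text{ early}}\Big[\kappa H\Big(L_s+\frac{x^2}{L_s}\Big)+K^2w_s^6\Big]\le\kappa KH\bar w^6 .$$

Lemma 3(ii) applies to every late stage. Let $s_0$ be the first one, and suppose that it has begun by time $t$. After Line 1 of that stage, $W_i\ge2^{-s_0}$. At time $t$ we have $W_i\le2t^\alpha$, since an arm is tested only below the threshold and a test at most doubles its wealth. Line 1 never decreases $W_i$. Hence the quantities $V_i$ of the late stages, up to time $t$, sum to at most $\alpha\ln t+(s_0+1)\ln2$. The late stages therefore cost at most

$$\alpha D^*\ln t+(s_0+1)D^*+\sum_{s\text{ late},\ T_{s-1}<t}\Big[\varepsilon_sKL_s+\frac{\kappa D^*K^{1/5}L_s^{4/5}}{\Delta_{\min}}\Big].$$

Now use $s_0+1\le\kappa L_{s_0}^{4/5}$, $\varepsilon_sL_s\le K^{1/5}L_s^{4/5}$ and $\max\{K,D^*\}\le H$. Summing the geometric series gives (b). ∎

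Next we turn to the expected regret.

**Theorem 5.** *For $\alpha=1$ and all $t\ge2$, Algorithm 2 satisfies $\mathbb E[R_t]\le\kappa\min\{H\ln t,\sqrt{Kt\ln t}\}$. Moreover, $\limsup_{t\to\infty}\mathbb E[R_t]/\ln t\le D^*$.*

*Proof.* As in Zoghi et al. (2013), we integrate the bound on the $(1-\delta)$-quantile of $R_t$ over $\delta\in(0,1)$. The first claim follows from Theorem 4(a) with $g=1$, the trivial bound $R_t\le t$, and $\int_0^1\min\{t,4/\delta\}\,d\delta\le4+4\ln t$. For the second, use Theorem 4(b) with any finite $g\in(1,\gamma]$, for which every term is integrable. ∎

We now show that the two leading terms of Theorem 4(b) are optimal. Call a matrix *interior* if it has a Condorcet winner and all its entries lie in $(0,1)$. For $D<\infty$ and $\beta>0$, an algorithm *attains* $(D,\beta)$ at $\mathbf P$ if for every $\eta>0$ there is a finite $A$ such that

$$P\big(\forall t,\ R_t\le A\delta^{-\eta-1/\beta}+(D+\eta)\ln t\big)\ge1-\delta\qquad\text{for all }\delta\in(0,1).$$

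This implies $R_t\le(D+o_P(1))\ln t$, where $o_P(1)$ tends to zero in probability as $t\to\infty$. By Theorem 4(b), RB attains $(\alpha D^*,\alpha\gamma)$, and hence also $(\alpha D^*,\alpha)$, at every interior matrix.

Let $N_{ij}(t)$ be the number of comparisons between $i$ and $j$ up to time $t$. The following lemma is proved in the Appendix.

**Lemma 6.** *Let $\mathbf P$ and $\mathbf P'$ be interior matrices with different Condorcet winners. Suppose that an algorithm attains some pair at $\mathbf P$ and attains $(D',\beta)$ at $\mathbf P'$. Then, under $\mathbf P$,*

$$\sum_{i<j}N_{ij}(t)\,\mathrm{kl}(p_{ij},p'_{ij})\ge(\beta-o_P(1))\ln t .$$

**Theorem 7.** *Fix $K$ and $\alpha>0$. Suppose that an algorithm attains $(D(\mathbf P),\alpha)$ at every interior $\mathbf P$.*

*(i) Then $D(\mathbf P)\ge\alpha D^*(\mathbf P)$ for every interior $\mathbf P$.*

*(ii) If equality holds for every interior matrix, then there is no interior $\mathbf P$ at which the algorithm attains a pair $(D,\beta)$ with $\beta>\alpha\gamma(\mathbf P)$.*

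*Proof.* (i) Fix $i>1$. Make $i$ the Condorcet winner by changing every $p_{ji}\ge\frac12$ with $j\ne i$ to $\frac12-\eta$. Apply Lemma 6 and let $\eta\to0$. This limit is legitimate because, with probability tending to one, $\sum_{j\neq i}N_{ij}(t)$ is at most a fixed multiple of $\ln t$. We obtain

$$J_i(t):=\sum_{j:\,p_{ji}>1/2}N_{ij}(t)\,d(p_{ji})\ge(\alpha-o_P(1))\ln t . \tag{5}$$

Charging each comparison of an untied pair to its weaker arm gives

$$R_t\ge\sum_{i>1}D_iJ_i(t)+\sum_{i>1}\ \sum_{j:\,p_{ji}>1/2}(D_{ij}-D_i)\,d(p_{ji})\,N_{ij}(t). \tag{6}$$

All terms are nonnegative, so (i) follows.

(ii) Under the hypothesis, $R_t\le(\alpha D^*+o_P(1))\ln t$ at every interior matrix. There, (5) and (6) force

$$J_i(t)=(\alpha+o_P(1))\ln t,\qquad N_{ij}(t)=o_P(\ln t)\ \text{ whenever }D_{ij}>D_i . \tag{7}$$

Suppose that $(D,\beta)$ is attained at $\mathbf P$, and let $k$ satisfy $\Delta_k=\Delta_{\min}$. Construct $\mathbf Q$ from $\mathbf P$ by two changes:

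- Arm $k$ beats arm 1 with probability $q\in(\frac12,1)$.
- Arm $k$ beats each $j\notin\{1,k\}$ having $p_{kj}\le\frac12$ with probability $\frac12+\eta$.

Then $k$ is the Condorcet winner of $\mathbf Q$. For each $j$ affected by the second change, we have under $\mathbf Q$

$$D_{jk}=\frac{\eta}{2d(\frac12+\eta)}\ge\frac1{8\eta},\qquad D_{j1}\le\frac1{2d(p_{1j})} .$$

Fix $\eta$ so small that $D_{jk}>D_{j1}$ for all these $j$. By (7) at $\mathbf Q$, the pairs $\{j,k\}$ are compared $o_P(\ln t)$ times. In $\mathbf Q$ arm 1 is beaten only by $k$, so (7) also gives $N_{1k}(t)=(\alpha+o_P(1))\ln t/d(q)$.

Lemma 6, applied to the ordered pair $(\mathbf Q,\mathbf P)$, now yields $\beta\le\alpha\,\mathrm{kl}(q,p_{k1})/d(q)$. As $q\to1$, the right-hand side tends to $\alpha\log_2(1/p_{k1})=\alpha\gamma(\mathbf P)$. ∎

Finally, the additive term of Theorem 4(a) cannot be combined with the coefficient of Theorem 4(b).

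**Theorem 8.** *Given $\alpha,B,\Delta>0$, let $A_K$ be the infimum of the numbers $A$ for which some algorithm satisfies*

$$P\big(\forall t,\ R_t\le A\delta^{-1/\alpha}+BD^*\ln t\big)\ge1-\delta \tag{8}$$

*for all $\delta\in(0,1)$ and all $K$-armed problems with $\Delta_{\min}\ge\Delta$.*

*(i) If $B>\alpha$, then $A_K=O(K^2\ln^6K)$, and RB achieves this.*

*(ii) If $\Delta^2\le\min\{\frac1{16},\frac{\alpha}{10^5B}\}$, then $A_K=\Omega(K^2)$ along $K=3n+1$, $n\to\infty$.*

*The implied constants depend only on $\alpha$, $B$ and $\Delta$.*

*Proof.* (i) We have $H\le K/\Delta$ and $D^*\ge(K-1)\Delta/2$. Apply Theorem 4(b) with $g=1$, and use $K^{6/5}(\ln t)^{4/5}\le\eta K\ln t+\eta^{-4}K^2$ with a sufficiently small constant $\eta$. Powers of $\ln(1/\delta)$ are $O(\delta^{-1/\alpha})$.

(ii) Suppose that (8) holds with $A=8^{-1/\alpha}\Delta n^2/200$. We derive a contradiction for large $n$.

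Split the arms $2,\dots,K$ into three groups of size $n$, arranged in a cycle. For each of these arms $i$, choose $\sigma(i)$ independently and uniformly from the next group. In $\mathbf P_\sigma$, arm 1 beats every other arm with probability $\frac12+\Delta$, arm $\sigma(i)$ beats $i$ with probability $\frac34$, and all other pairs tie. Then $D^*(\mathbf P_\sigma)\le24n\Delta$.

Let $t:=\lfloor e^{n/(4800B)}\rfloor$, and let $M_i$ count the steps up to $t$ that involve arm $i$. By (8), with probability at least $\frac78$,

$$\frac\Delta2\sum_{i>1}M_i\le R_t\le\frac{\Delta n^2}{100}.$$

In that case at most $0.08n$ arms $i>1$ have $M_i>n/4$. By averaging, we can fix an arm $i>1$ and all values $\sigma(j)$, $j\ne i$, so that the event

$$E:=\Big\{\sum_{j>1}M_j\le n^2,\ M_i\le n/4\Big\}$$

has probability at least $\frac34$ on average over $\sigma(i)$.

Let $\mathbf P^0$ be the matrix in which the pair $\{i,\sigma(i)\}$ ties instead. It does not depend on $\sigma(i)$. The runs under $\mathbf P^0$ and $\mathbf P_\sigma$ can be coupled to agree until this pair is first compared. On average over $\sigma(i)$, that happens within the first $\lfloor n/4\rfloor$ steps involving $i$ with probability at most $\frac14$. Hence $E$ has probability at least $\frac12$ under $\mathbf P^0$.

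Obtain $\mathbf Q$ by replacing $p^0_{ij}$ with $\max\{p^0_{ij},\frac12+\Delta\}$ for every $j\ne i$. Its Condorcet winner is $i$, its gaps are at least $\Delta$, and $D^*(\mathbf Q)\le K/(4\Delta)$. On $E$, the regret under $\mathbf Q$ is at least $\Delta(t-n^2)$. For large $n$, (8) thus shows that $E$ has probability at most $(2A/(\Delta t))^\alpha$ under $\mathbf Q$.

Stop the run at time $t$, or just before observing the outcome of the $(\lfloor n/4\rfloor+1)$-th step involving $i$, whichever comes first. The stopped history determines $E$. Only comparisons involving $i$ distinguish $\mathbf P^0$ from $\mathbf Q$, and each has divergence at most $(2\Delta)^2/\frac3{16}\le22\Delta^2$. The chain rule and data processing give

$$6\Delta^2n\ \ge\ \frac\alpha2\ln\frac{\Delta t}{2A}-\ln2\ =\ \frac{\alpha n}{9600B}-O(\ln n).$$

For large $n$ this contradicts the assumption on $\Delta$. ∎

**Remark 9.** We have not optimized the universal constants, and they are large: the proof of Lemma 1 gives about $10^7$. Our results concern the dependence on $t$, $\delta$, $K$ and $\mathbf P$. We make no claim that RB outperforms existing methods at practical horizons.

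## 6 Conclusions

We have determined how far the time-uniform high-probability guarantee of RUCB can be improved. With a coefficient of order $\sum_i1/\Delta_i$, the additive term can be made independent of the problem. If the additive term grows like $\delta^{-1/\alpha}$, the best coefficient is exactly $\alpha D^*$. With that coefficient, the best power of $1/\delta$ at a given interior matrix is exactly $1/(\alpha\gamma)$, and for small fixed gaps the worst-case additive term has order $K^2$ up to logarithmic factors. One algorithm attains all of these bounds.

Two questions remain. The first is the true order of the second term in $t$, for which we obtain $(\ln t)^{4/5}$. The second is whether an index rule as simple as RUCB satisfies Theorem 4(a) with a small constant.

## References

- Agarwal, A., Agarwal, S., and Patil, P. Stochastic dueling bandits with adversarial corruption. In *ALT*, 2021.
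- Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.
- Audibert, J.-Y., Munos, R., and Szepesvári, C. Exploration-exploitation tradeoff using variance estimates in multi-armed bandits. *Theor. Comput. Sci.*, 410(19), 2009.
- Chen, B. and Frazier, P. I. Dueling bandits with weak regret. In *ICML*, 2017.
- Fan, L. and Glynn, P. W. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
- Karnin, Z. Verification based solution for structured MAB problems. In *NIPS*, 2016.
- Komiyama, J., Honda, J., Kashima, H., and Nakagawa, H. Regret lower bound and optimal algorithm in dueling bandit problem. In *COLT*, 2015.
- Komiyama, J., Honda, J., and Nakagawa, H. Copeland dueling bandit problem: Regret lower bound, optimal algorithm, and computationally efficient algorithm. In *ICML*, 2016.
- Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6(1), 1985.
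- Maiti, A., Boczar, R., Jamieson, K., and Ratliff, L. J. Near-optimal pure exploration in matrix games: A generalization of stochastic bandits & dueling bandits. In *AISTATS*, 2024.
- Saad, E. M., Thuot, V., and Verzelen, N. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.
- Saha, A. and Gaillard, P. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.
- Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- Wang, P. and Ding, Y.-X. Tree-guided identify-then-exploit: A unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799, 2026.
- Waudby-Smith, I. and Ramdas, A. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 86(1), 2024.
- Yue, Y., Broder, J., Kleinberg, R., and Joachims, T. The K-armed dueling bandits problem. *J. Comput. Syst. Sci.*, 78(5), 2012.
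- Zimmert, J. and Seldin, Y. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.
- Zoghi, M., Whiteson, S., Munos, R., and de Rijke, M. Relative upper confidence bound for the K-armed dueling bandit problem. arXiv:1312.3393, 2013. Revised version in *ICML*, 2014.
- Zoghi, M., Whiteson, S., and de Rijke, M. MergeRUCB: A method for large-scale online ranker evaluation. In *WSDM*, 2015.

## 7 Appendix

We repeatedly use Ville's inequality: a nonnegative supermartingale with initial value at most 1 ever reaches a level $b$ with probability at most $1/b$.

### 7.1 Proof of Lemma 1

Condition on the start of an epoch with $1\in S$. Follow the epoch until it ends or arm 1 is removed. Before each step, every stake in $S$ is at least $m/2\ge25$, and $\Phi:=\sum_{i\in S}z_i^2$ satisfies

$$km^2/8\le\Phi\le2km^2 .$$

Let $\pi_i:=z_i^2/\Phi$. Let $r$ be the regret of the step, and let $\rho:=\sum_{j\in S}\pi_j\Delta_j$ be its conditional mean. Sums without an index run over any initial segment of the epoch. Expectations are conditional on the past.

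**The normalization.** Line 3 changes $z_i$ to $z_i'$ with $1/z_i'=1/z_i+\lambda$. The total stake therefore falls by

$$\lambda\sum_{i\in S}z_iz_i'\ \ge\ \lambda\sum_{i\in S}(z_i')^2=2km^2\lambda .$$

The total stake starts at no more than $km$, stays positive, and never increases. Setting $\lambda=0$ when Line 3 is not applied, we get $\sum\lambda\le1/(2m)$.

Let $z$ be the stake of arm 1 before a step, let $Y\in\{-1,0,1\}$ be its change in Line 2, and put $\xi:=m^2/(z+Y)-m^2/z$. After any number of steps, $m^2/z_1=m+\sum\xi+m^2\sum\lambda$. Consequently,

$$\textstyle\sum\xi\ge-\frac32m\ \text{ always, and the removal of arm 1 requires }\ \sum\xi>\frac12m. \tag{9}$$

**One step.** Let $X:=m^2Y/z^2$. Since $\mathbb E|Y|\le2\pi_1$ and $\mathbb EY=4\pi_1\rho$,

$$|X|\le4,\qquad\mathbb E|X|\le\frac{2m^2}\Phi\le\frac{16}k,\qquad\mathbb EX=\frac{4m^2\rho}\Phi\ge\frac{2\rho}k .$$

Also $\xi=-Xz/(z+Y)=-X+|X|/(z+Y)$ and $z+Y\ge\frac45z\ge\frac25m$. It follows that

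$$|\xi|\le\tfrac54|X|\le5,\qquad\mathbb E\xi^2\le\frac{100}k,\qquad\mathbb E\xi\le-\frac{2\rho}k+\frac{40}{km}.$$

Define $\zeta:=\xi+(r+\rho)/k$. As $0\le r+\rho\le1$ and $k\ge2$,

$$\xi\le\zeta,\qquad|\zeta|\le5.5,\qquad\mathbb E\zeta^2\le\frac{115}k,\qquad\mathbb E\zeta\le\frac{40}{km}.$$

**One epoch.** Take $\theta:=4L/m\le0.08$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives

$$\mathbb Ee^{\theta\zeta}\le\exp\Big(\theta\,\frac{40+460L}{km}\Big)\le\exp\Big(\theta\,\frac{500L}{km}\Big).$$

The epoch has at most $kL4^\ell=km^2/(2500L)$ steps. By Ville's inequality, with probability at least $1-e^{-yL}$, throughout the epoch

$$\sum\zeta\le\frac m5+\frac{yL}\theta=\frac m5+\frac{ym}4<\frac{ym}2 . \tag{10}$$

**Part (i).** Suppose that $g\le3$. By (9), and (10) with $y=1$, arm 1 is removed in the epoch with probability at most $e^{-L}\le e^{-gL/3}$.

Suppose that $g>3$. We have $\xi=0$ unless arm 1 meets a different arm. When it does, $\xi=b:=m^2/(z(z-1))\le5$ with probability at most $2^{-g}$, and otherwise $\xi=-b\frac{z-1}{z+1}\le-\frac23b$. Given such a pair,

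$$\mathbb Ee^{g\xi/20}\le f(b):=2^{-g}e^{gb/20}+(1-2^{-g})e^{-gb/30}.$$

The function $f$ is convex, $f(0)=1$, and $f(5)\le(e^{1/4}/2)^3+e^{-1/2}<1$. Hence $\exp(\frac g{20}\sum\xi)$ is a supermartingale. By (9), removal has probability at most $e^{-gm/40}\le e^{-gL}$.

There are at most $T$ epochs, so a union bound proves (i).

**Part (ii).** Assume that arm 1 is not removed and that (10) holds in every epoch. The latter excludes probability at most $Te^{-yL}$. By (9) and (10), each epoch satisfies

$$\sum(r+\rho)\le2kmy=100kLy2^\ell . \tag{11}$$

Order the gaps as $\Delta_2\le\dots\le\Delta_K$. For a phase that starts with $k$ arms, put $h:=\lfloor k/2\rfloor$ and $G_k:=\Delta_2+\dots+\Delta_{h+1}$. Before each step of the phase, $S$ has at least $h+1$ arms, each with $\pi_j\ge1/(8k)$. Thus $\rho\ge G_k/(8k)$.

If epoch $\ell$ runs to its end, (11) gives $L4^\ell G_k/8\le100kLy2^\ell$, that is, $2^\ell\le800ky/G_k$. Let $\bar\ell$ be the last epoch of the phase begun by step $n$. Then $2^{\bar\ell}\le1600ky/G_k$, which also holds if $\bar\ell=0$. Summing (11) over epochs, the regret of the phase is at most

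$$200kLy2^{\bar\ell}\le320000\,y^2L\,\frac{k^2}{G_k}. \tag{12}$$

We sum over phases by the argument behind Hardy's inequality. By Cauchy–Schwarz,

$$\Big(\frac{k^2}9\Big)^2\le\Big(\sum_{i=1}^hi\Big)^2\le G_k\sum_{i=1}^h\frac{i^2}{\Delta_{i+1}} .$$

The value of $k$ at least halves from one phase to the next, so the phases with $k\ge2i$ have $\sum k^{-2}\le1/(3i^2)$. Therefore

$$\sum_{\text{phases}}\frac{k^2}{G_k}\le81\sum_{\text{phases}}\frac1{k^2}\sum_{i\le k/2}\frac{i^2}{\Delta_{i+1}}\le27H,$$

and the regret is at most $10^7y^2LH$.

For the other bound, if $\bar\ell\ge1$ then $kL4^{\bar\ell-1}\le n$, so the left side of (12) is at most $400y\sqrt{kLn}$. If $\bar\ell=0$, the phase costs at most $\min\{n,200kLy\}\le15y\sqrt{kLn}$. Summing over the geometrically decreasing values of $k$ completes the proof. ∎

### 7.2 Proof of Lemma 2

In a test of arm 1, the opponent wins with some probability $p\le2^{-g}$, and $q:=q_1\in(\frac12,1)$ is determined by the past. The test multiplies $W_1^g$ by a factor with conditional mean

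$$p(2q)^g+(1-p)(2-2q)^g .$$

This expression is convex in $q$. It equals $1$ at $q=\frac12$ and $p2^g\le1$ at $q=1$, so it is at most 1.

Line 1 of stage $s$ increases $W_1^g$ by at most $2^{-gs}$. Add to $W_1^g$ the sum of $2^{-gs}$ over all stages that have not yet begun. The result is a nonnegative supermartingale with initial value at most 1, and Ville's inequality gives the claim. ∎

### 7.3 Proof of Lemma 3

**Probability of accuracy.** By Hoeffding's inequality, (A1) fails with probability at most $K(K-1)e^{-2w}$. Condition on a survey that satisfies (A1) and produces a champion. Fix $i\ne c$ and write $q:=q_i$, so that $\frac12<q\le p_{j_ii}$ and $q<1$.

Let $Z$ be the change in $\ln W_i$ in one test. For $\theta\ge0$, the mean of $e^{-\theta Z}$ decreases as the probability that $j_i$ wins increases. Hence

$$\ln\mathbb Ee^{-\theta Z}\le\psi(\theta):=\ln\big(q(2q)^{-\theta}+(1-q)(2-2q)^{-\theta}\big).$$

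We have $\psi(0)=0$ and $\psi'(0)=-d(q)$. With $v:=\ln\frac q{1-q}$ and $0\le\theta\le\frac12$,

$$\psi''(\theta)=\frac{v^2}{4\cosh^2((1-\theta)v/2)}\le\frac{v^2}{4\cosh^2(v/4)},\qquad d(q)\ge\tfrac12\tanh^2(v/2).$$

Since $v/\tanh(v/2)\le2+v\le6\cosh(v/4)$, we get $\psi''(\theta)\le18d(q)$. Thus $\psi(\varepsilon)\le-\varepsilon(1-9\varepsilon)d(q)$.

By Ville's inequality, with probability at least $1-e^{-2w}$, for every $n$ the first $n$ increments sum to at least $(1-9\varepsilon)n\,d(q)-2w^2$. As $2w^2\le Kw^3=\varepsilon L$, this is (A2) for arm $i$. A union bound gives total failure probability at most $K^2e^{-2w}$.

**Part (i).** If there is no champion, there are no tests. Otherwise (A1) shows that the champion beats every other arm, so $c=1$ and $\Delta_j\le u_j\le\Delta_j+2\varepsilon$ for all $j$.

For $i>1$ we have $u_i\ge4\varepsilon$, and hence $q_{1i}-\frac12=u_i-2\varepsilon\ge u_i/2$. By the choice of $j_i$,

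$$\frac{\Delta_i+\Delta_{j_i}}{2d(q_i)}\le\frac{u_i+u_{j_i}}{2d(q_i)}\le\frac{u_i}{2d(q_{1i})}\le\frac1{u_i}\le\frac1{\Delta_i}.$$

Arm $i$ is tested at most $2L/d(q_i)$ times, so its tests cost at most $2L/\Delta_i$.

**Part (ii).** Since $\hat p_{1i}-\frac12\ge\Delta_{\min}-\varepsilon\ge3\varepsilon$, arm 1 is the champion. Suppose that arm $i$ has been tested $n_i$ times. By (A2), $\varepsilon\le\frac1{40}$ and $L\ge2(s+1)$,

$$\ln W_i\ge-s+\tfrac{31}{40}(2L-1)-\tfrac1{40}L\ge L>\alpha\ln T_s .$$

So $i$ is not selected again in this stage, and Line 5 is never reached.

Let $j$ attain the minimum defining $D_i$, and put $p:=p_{ji}$. The inequality $D_{ij}\le D_{i1}$ implies $d(p)\ge d(p_{1i})$, so $p-\frac12\ge\Delta_{\min}$. Hence $q_{ji}\ge p-2\varepsilon>\frac12$, and $j$ is admissible in Line 3. We bound the loss in divergence using the convexity of $d$.

- If $p\le\frac34$, then $d'(p)\le8(p-\frac12)$, so
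$$d(p)-d(p-2\varepsilon)\le16\varepsilon\big(p-\tfrac12\big)\le\frac{8\varepsilon}{\Delta_{\min}}\,d(p).$$
- If $p>\frac34$, then $d(p)\ge\frac18$, so
$$d(p)-d(p-2\varepsilon)\le d(1)-d(1-2\varepsilon)\le2\varepsilon\ln\frac e{2\varepsilon}\le16\varepsilon\ln\Big(\frac e{2\varepsilon}\Big)\,d(p).$$

Since $\varepsilon\le\Delta_{\min}/200\le\frac1{400}$, the relative loss is at most $\min\{\frac12,\kappa\varepsilon^{4/5}/\Delta_{\min}\}$ in both cases. Also $u_i+u_j\le(1+2\varepsilon/\Delta_{\min})(\Delta_i+\Delta_j)$. By the choice of $j_i$, each test of $i$ therefore costs at most

$$d(q_i)\,\frac{u_i+u_j}{2d(q_{ji})}\le d(q_i)\,D_i\Big(1+\frac{\kappa\varepsilon^{4/5}}{\Delta_{\min}}\Big).$$

After $n$ tests we have $n\,d(q_i)\le2L$, and then (A2) gives $n\,d(q_i)\le V_i+19\varepsilon L$. The total cost is at most $D_i(V_i+\kappa\varepsilon^{4/5}L/\Delta_{\min})$. Finally, $\varepsilon^{4/5}L=K^{1/5}L^{4/5}$. ∎

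### 7.4 Proof of Lemma 6

Let $D$ be the coefficient attained at $\mathbf P$, and put $b:=2(D+1)/\Delta_{\min}(\mathbf P)$. Let $F_t$ be the event that all but at most $b\ln t$ of the first $t$ steps compare the winner of $\mathbf P$ with itself. Since $R_t\le(D+o_P(1))\ln t$, we have $P_{\mathbf P}(F_t)\to1$.

On $F_t$, the regret under $\mathbf P'$ is at least $\Delta_{\min}(\mathbf P')(t-b\ln t)$. Because $(D',\beta)$ is attained at $\mathbf P'$, it follows that $P_{\mathbf P'}(F_t)\le t^{-\beta+o(1)}$.

Let $\Lambda_t$ be the log-likelihood ratio of $\mathbf P$ to $\mathbf P'$ for the first $t$ steps. For every $\eta>0$,

$$P_{\mathbf P}\big(F_t,\ \Lambda_t\le(\beta-\eta)\ln t\big)\le t^{\beta-\eta}P_{\mathbf P'}(F_t)\to0 .$$

Thus $\Lambda_t\ge(\beta-o_P(1))\ln t$ under $\mathbf P$.

The contribution of the pair $\{i,j\}$ to $\Lambda_t$ is the sum of the first $N_{ij}(t)$ terms of a bounded i.i.d. sequence with mean $\mathrm{kl}(p_{ij},p'_{ij})$. On $F_t$ we have $N_{ij}(t)\le b\ln t$. Kolmogorov's maximal inequality therefore gives

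$$\Lambda_t=\sum_{i<j}N_{ij}(t)\,\mathrm{kl}(p_{ij},p'_{ij})+o_P(\ln t),$$

which proves the lemma. ∎
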